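\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Prb}{\mathbb{P}}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\title{Asynchronous Self-Triggered Consensus Is Entrywise Dominated by Continuous Communication on Every Fixed Digraph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper compares the structure-based self-triggered consensus algorithm with the continuous-time algorithm that it implements. Each agent broadcasts on its own schedule, with update intervals at most $1-\delta$ times the inverse of its own weighted in-degree. For every fixed weighted digraph with Laplacian $L$, every such schedule and every time $t$, we prove that the transition matrix is bounded, entry by entry, by $C_0\delta^{-1/2}e^{-tL}$. Here $C_0$ is an absolute constant, and the order $\delta^{-1/2}$ is optimal. The inequality extends to all time-invariant positive linear systems with inputs, so their decay estimates and gains survive asynchronous sampling with a loss that is independent of the dimension. We deduce that on every fixed digraph with a spanning tree, the worst-case time to halve the largest disagreement equals that of continuous communication, up to factors depending only on $\delta$. No symmetry, balance or bound on the weights is assumed. For switching topologies we obtain bounds in terms of a common majorant or, for independently redrawn weights and deterministic schedules, in terms of the mean topology. An example shows that the comparison fails under general switching.
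\end{abstract}

\pagestyle{plain}

\section{Introduction}

Consensus algorithms for multiagent systems are usually designed in continuous time \cite{OSM}, whereas digital agents can exchange only isolated messages. Event-triggered and self-triggered schemes bridge this gap by letting each agent decide when to broadcast its state \cite{DFJ,SDJ,NGC}. A particularly simple rule was found by Liu, Lu, Jiao and Chen \cite{LLJC}. They considered
\begin{equation}\label{eqIntro}
\dot x(t)=-L\hat x(t),
\end{equation}
where $L=[l_{ij}]$ is a graph Laplacian and $\hat x_i$ is the value last broadcast by agent $i$. They proved that consensus is reached on any digraph with a spanning tree when the update intervals of agent $i$ lie between $\delta/l_{ii}$ and $(1-\delta)/l_{ii}$. The rule is called structure-based because an agent needs only its own coupling weights to apply it.

Such a rule replaces continuous communication by occasional messages, and the basic question is how much performance is lost in the exchange. The two standard methods of analysis leave this question open on large directed networks. First, arguments based on products of stochastic matrices \cite{LLJC,XW,NO} apply to general digraphs, but their contraction estimates involve the smallest weight raised to a power that grows with the number of agents. Second, quadratic Lyapunov arguments give good estimates on undirected or weight-balanced graphs \cite{NC,BN,XSR}. On a general digraph the natural quadratic function is weighted by the left null vector of $L$. The entries of this vector can be exponentially small, or zero, so little is learned about an individual agent.

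Related comparisons are known for Markov chains. Lazy discrete-time chains, which correspond to synchronous periodic updates, are compared with continuous-time chains in \cite{CSC}. An inequality of D\"umbgen and Wellner \cite{DW} yields an entrywise comparison for synchronous aperiodic updates, and it is the closest earlier result that we know. When the nodes are treated differently from one another, direction matters. Bounded changes of the holding probabilities preserve the order of the mixing time of a reversible chain \cite{PS}, but can change it even on an Eulerian digraph \cite{BPS}.

In this paper we answer the question for every fixed digraph and every asynchronous schedule that obeys the upper bound $(1-\delta)/l_{ii}$. Our first result is that the transition matrix $\Psi(t)$ of \eqref{eqIntro} satisfies
\begin{equation}\label{eqIntroMain}
0\le\Psi(t)\le C_0\,\delta^{-1/2}\,e^{-tL}\qquad\text{entrywise, for all }t\ge0,
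\end{equation}
with an absolute constant $C_0$. The same $t$ appears on both sides, and there is no additive error. Thus the influence of one agent on another never exceeds a fixed multiple of its continuous-time value, however many unsynchronized agents relay it. The inequality holds for every time-invariant positive linear system, with inputs.

Our second result concerns the worst-case time needed to halve $\max_ix_i-\min_ix_i$. If this time is $T$ under continuous communication, then under \eqref{eqIntro} it lies between $c\sqrt\delta\,T$ and $C\delta^{-1}\ln(1/\delta)\,T$, where $c$ and $C$ are absolute constants. For $\delta=1/2$, for instance, triggering changes the consensus time by at most an absolute factor on every digraph with a spanning tree. To our knowledge, neither result was previously available for asynchronous schedules.

The proof of \eqref{eqIntroMain} expands both sides over the paths of the graph. Each agent on a path acts as a doubly stochastic kernel on the time axis, even when the graph is far from balanced. We show that a product of such kernels is dominated by the density of a sum of exponential variables. This estimate resembles the Gaussian upper bounds for parabolic equations \cite{Nash,Aronson}, but here no constant may be lost in the exponent. We obtain it by combining Nash's argument \cite{Nash} with a convexity comparison and a tail estimate of the kind used in \cite{Pinelis,Bentkus}.

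Section \ref{secPre} fixes the notation. Section \ref{secMain} presents the comparison theorems and their consequences. Section \ref{secEx} gives examples showing their limits, and Section \ref{secCon} concludes. The estimate along a path is proved in the Appendix.

\section{Preliminaries}\label{secPre}

Inequalities and absolute values of vectors and matrices are understood entrywise. We write $\one$ for the vector of ones, $1_S$ for the indicator of a set $S$, and $\osc z=\max_iz_i-\min_iz_i$. A norm on vectors or signals is {\em monotone} if $|u|\le|v|$ implies $\|u\|\le\|v\|$. A matrix $M=[m_{ij}]$ is {\em Metzler} if $m_{ij}\ge0$ for $i\ne j$. In that case $e^{tM}\ge0$ for $t\ge0$.

For a stochastic matrix $Q$, the {\em coefficient of ergodicity} is
\begin{equation}\label{eqTau}
\tau(Q)=\max_{\osc z\le1}\osc(Qz)=1-\min_{i,i'}\sum_j\min\{Q_{ij},Q_{i'j}\}.
\end{equation}
It is submultiplicative, and it bounds the modulus of every eigenvalue other than $1$ \cite{Seneta}.

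A weighted digraph on $n\ge2$ agents is given by weights $a_{ij}\ge0$, $i\ne j$, where $a_{ij}>0$ means that $i$ listens to $j$. Its {\em Laplacian} has entries $l_{ij}=-a_{ij}$ and $l_{ii}=\sum_{j\ne i}a_{ij}$. The matrix $\Phi(t)=e^{-tL}$ is stochastic, and $\Phi_{ii}(t)\ge e^{-l_{ii}t}$. If the graph has a spanning tree, there is a unique probability vector $p$ with $p^\top L=0$, and $\Phi(t)\to\one p^\top$. We put $\|z\|_p^2=\sum_ip_iz_i^2$.

\begin{definition}
For a graph with a spanning tree, the {\em consensus time} is
\[
T=\min\{t\ge0:\ \tau(\Phi(t))\le1/2\}.
\]
A {\em relaxation time} is any $T_2>0$ such that $\|\Phi(T_2)z\|_p\le\frac12\|z\|_p$ whenever $p^\top z=0$.
\end{definition}

\begin{lemma}\label{lemT}
The number $4T$ is a relaxation time, and $1-p_i\le2l_{ii}T$ for every $i$.
\end{lemma}
\begin{IEEEproof}
Let $Q=\Phi(4T)$, so that $\tau(Q)\le1/16$. Since $p^\top Q=p^\top$, we have $\sum_j|Q_{ij}-p_j|\le2\tau(Q)$. If $p^\top z=0$, the Cauchy--Schwarz inequality gives
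\[
(Qz)_i^2=\Big(\sum_j(Q_{ij}-p_j)z_j\Big)^2\le\frac18\sum_j(Q_{ij}+p_j)z_j^2 .
\]
Summing with the weights $p_i$ proves the first claim. The second follows from
\[
1-l_{ii}T\le\Phi_{ii}(T)=p_i+\sum_{j\ne i}p_j\big(\Phi_{ii}(T)-\Phi_{ji}(T)\big)\le p_i+\tfrac12(1-p_i).
\]
\end{IEEEproof}

\section{Self-Triggered Versus Continuous Consensus}\label{secMain}

Agent $i$ broadcasts at times $0=t_i^0<t_i^1<\cdots$, with $t_i^k\to\infty$. We call the collection of these times a {\em schedule}. Put $\Delta t_i^k=t_i^{k+1}-t_i^k$, and $\hat x_i(t)=x_i(t_i^k)$ for $t\in[t_i^k,t_i^{k+1})$. We study
\begin{equation}\label{eqSys}
\dot x(t)=M\hat x(t)+w(t),
\end{equation}
where $M$ is a constant Metzler matrix and the input $w$ is locally integrable. For $w=0$ we write $x(t)=\Psi(t)x(0)$. The consensus algorithm \eqref{eqIntro} is the case $M=-L$, $w=0$.

\begin{assumption}\label{assum}
There is $\delta\in(0,1/2]$ such that $-m_{ii}\Delta t_i^k\le1-\delta$ for all $i$ and $k$.
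\end{assumption}

No lower bound on the intervals is required. Since our estimates for \eqref{eqSys} hold for every such schedule, they also apply to each non-Zeno trajectory of a state-dependent trigger equipped with this timeout. Throughout the paper,
\[
C_0=128e^3,\qquad C_\delta=C_0\,\delta^{-1/2}.
\]
We have not tried to optimize $C_0$.

For $t\in[t_i^k,t_i^{k+1}]$, integration of \eqref{eqSys} gives
\begin{equation}\label{eqStep}
x_i(t)=\big(1+m_{ii}(t-t_i^k)\big)x_i(t_i^k)+\int_{t_i^k}^t\Big(\sum_{j\ne i}m_{ij}\hat x_j+w_i\Big)ds .
\end{equation}
All coefficients here are nonnegative. This is the observation by which self delays are eliminated in \cite{LLJC}. For \eqref{eqIntro}, it shows that $\Psi(t)$ is stochastic and that the states remain in the interval spanned by $x(0)$.

\subsection{Centralized Approach}

We begin with the case in which a comparison follows from known results. Suppose that all agents in \eqref{eqIntro} share the update times $t_k$. Put $d=\max_il_{ii}>0$, $\theta_k=d(t_{k+1}-t_k)$ and $P=I-L/d\ge0$. Then
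\[
\Psi(t_k)=\prod_{j<k}\big((1-\theta_j)I+\theta_jP\big)=\sum_{r\ge0}b(r)P^r,\qquad e^{-t_kL}=\sum_{r\ge0}\rho(r)P^r .
\]
Here $b$ is the law of a sum of independent Bernoulli variables with parameters $\theta_j$, and $\rho$ is the Poisson law with the same mean. By \cite{DW}, $b\le(1-\max_j\theta_j)^{-1}\rho$, and therefore $\Psi(t_k)\le\delta^{-1}e^{-t_kL}$.

This argument needs $\Psi$ to be a polynomial in $L$. Under an asynchronous schedule it is not, in general, and we shall not use the argument below.

\subsection{Distributed Approach}

We now let the schedules of the agents be unrelated. The following is our main result.

\begin{theorem}\label{thmDom}
Let $M$ be a constant Metzler matrix of any size, and let Assumption \ref{assum} hold. Then every solution of \eqref{eqSys} satisfies
\begin{equation}\label{eqDom}
|x(t)|\le C_\delta\Big(e^{tM}|x(0)|+\int_0^te^{(t-s)M}|w(s)|\,ds\Big),\qquad t\ge0 .
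\end{equation}
In particular, $0\le\Psi(t)\le C_\delta e^{tM}$.
\end{theorem}

\begin{IEEEproof}
Nonnegativity of $\Psi$ follows from \eqref{eqStep}. Fix $t_*>0$ and add $t_*$ to the update times of every agent. This does not change $x(t_*)$, and it makes $\hat x(t_*)=x(t_*)$. Define
\[
d_i=\max\{-m_{ii},\,(1-\delta)/t_*\},\qquad [c_{ij}]=M+\diag(d_1,\dots,d_n)\ge0 .
\]
Within $[0,t_*]$, the update intervals of agent $i$ have length at most $(1-\delta)/d_i$. Continue its update times in both directions outside $[0,t_*]$ with exactly this spacing. Let $K_i$ be the hold kernel with rate $d_i$ on the resulting grid, as in Definition \ref{defHold} of the Appendix.

We absorb the initial state into the input. Take $0<\epsilon<\min_i(1-\delta)/d_i$, let $x$ and $w$ vanish before time $-\epsilon$, and put $w=x(0)/\epsilon$ on $[-\epsilon,0)$. No update occurs on this interval, so the state reached at time $0$ is the prescribed one.

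Now $\dot x_i=-d_i\hat x_i+\sum_jc_{ij}\hat x_j+w_i$. By the recursion \eqref{eqRec}, this means that
\[
\hat x_i=d_i^{-1}K_i\Big(\sum_jc_{ij}\hat x_j+w_i\Big)\qquad\text{on }[-\epsilon,t_*].
\]
This is a Volterra equation with bounded kernels. Its solution is the absolutely convergent series
\begin{equation}\label{eqPaths}
\hat x_i=\sum_{r\ge1}\ \sum_{i_1=i,\,i_2,\dots,i_r}\frac{c_{i_1i_2}\cdots c_{i_{r-1}i_r}}{d_{i_1}\cdots d_{i_r}}\,K_{i_1}\cdots K_{i_r}w_{i_r}.
\end{equation}

Let $y$ solve $\dot y=My+|w|$ with $y(-\epsilon)=0$. Then $y_i$ is given by the same series, with $|w|$ in place of $w$ and with each $K_j$ replaced by convolution with the exponential density of rate $d_j$. Theorem \ref{thmCascade} of the Appendix compares the two series term by term and gives $|x(t_*)|\le C_\delta\,y(t_*)$. Letting $\epsilon\to0$ proves \eqref{eqDom}.
\end{IEEEproof}

\begin{corollary}\label{corGain}
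Under the hypotheses of Theorem \ref{thmDom}, the following hold.
\begin{enumerate}
\item[(i)] $\|\Psi(t)\|\le C_\delta\|e^{tM}\|$ in every matrix norm induced by monotone norms.
\item[(ii)] For $x(0)=0$ and any monotone signal norms, the gain from $w$ to $x$ is at most $C_\delta$ times the gain of $\dot y=My+w$.
\item[(iii)] If agent $n$ is a leader in \eqref{eqIntro}, that is, $l_{nn}=0$, then
\[
|x(t)-x_n(0)\one|\le C_\delta\,e^{-tL}\,|x(0)-x_n(0)\one| .
\]
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Take norms in \eqref{eqDom} for (i) and (ii). For (iii), apply \eqref{eqDom} to the solution $x-x_n(0)\one$.
\end{IEEEproof}

\begin{remark}
Suppose that all followers start on the same side of the leader. Then (iii) says that the tracking error of each agent, at each instant, is at most $C_\delta$ times its error under continuous communication. Part (ii) shows that string stability bounds of a positive network that are uniform in its size remain uniform after asynchronous sampling.
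\end{remark}

\subsection{Convergence Time}

Without a leader, convergence relies on cancellation between positive and negative errors, which an entrywise upper bound cannot see. The role of Theorem \ref{thmDom} is then to turn an estimate that holds on $p$-average into one that holds at every agent. In this subsection the graph has a spanning tree, and
\[
h=\sup\{\Delta t_i^k:\ p_il_{ii}>0,\ k\ge0\},
\]
with $h=0$ if there is no such agent.

\begin{theorem}\label{thmRate}
Let the fixed graph have a spanning tree, let Assumption \ref{assum} hold for $M=-L$, and let $T_2$ be a relaxation time. Then every solution of \eqref{eqIntro} satisfies, for all $s,t\ge0$,
\begin{equation}\label{eqRate}
\max_i|x_i(t+s)-p^\top x(0)|\le\frac{12C_0}{\delta}\Big[\tau(e^{-sL})+\exp\Big(-\frac{\delta t}{72(T_2+h)}\Big)\Big]\osc x(0).
\end{equation}
\end{theorem}

By Lemma \ref{lemT} one may take $T_2=4T$, and $h\le4T$ whenever $\max_ip_i\le1/2$. In that case the error decays at a rate of order $\delta/T$, with a prefactor that depends only on $\delta$.

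We prepare the proof with two lemmas. Write $\xi=x-\hat x$ for the sampling error. The first lemma is an energy estimate, based on a functional of a type familiar in sampled-data control \cite{Fridman,BN}.

\begin{lemma}\label{lemEnergy}
Under the hypotheses of Theorem \ref{thmRate}, let $p^\top x(0)=0$ and $\beta=\delta/(36(T_2+h))$. Then
\[
\|x(t)\|_p^2+\frac\delta2\|\xi(t)\|_p^2\le2e^{-\beta t}\|x(0)\|_p^2 .
\]
\end{lemma}
\begin{IEEEproof}
Put $W_i(z)=\sum_{j\ne i}a_{ij}(z_i-z_j)^2$. The identity $p^\top L=0$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eqDir}
2\sum_ip_iz_i(Lz)_i=\sum_ip_iW_i(z),\qquad (Lz)_i^2\le l_{ii}W_i(z).
\end{equation}
For $t\in[t_i^k,t_i^{k+1})$, let $r_i(t)=\int_{t_i^k}^tW_i(\hat x)\,ds$. By \eqref{eqDir}, $\xi_i^2\le(t-t_i^k)l_{ii}r_i\le(1-\delta)r_i$. Define
\begin{gather*}
X=\|x\|_p^2,\qquad W=\sum_ip_iW_i(\hat x),\qquad R=\sum_ip_ir_i,\qquad N=\sum_ip_il_{ii}\xi_i^2,\\
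V=X+\sum_ip_i\big[(1-\tfrac\delta2)r_i-\xi_i^2\big].
\end{gather*}
Then $X+\frac\delta2\|\xi\|_p^2\le V\le X+R$. Between updates, the derivative of $x_i^2-\xi_i^2$ is $-2\hat x_i(L\hat x)_i$, so $\dot V=-\frac\delta2W$. An update resets a nonnegative bracket to zero. Hence $V$ is nonincreasing and $X(t)\le V(0)=X(0)$.

Next, fix $s\ge0$ and put $y(t)=\Phi(t-s)x(s)$ and $z=\hat x-y$. The difference $x-y=z+\xi$ has derivative $-Lz$. By \eqref{eqDir},
\[
\frac{d}{dt}\|x-y\|_p^2=-\sum_ip_iW_i(z)-2\sum_ip_i\xi_i(Lz)_i\le N .
\]
Since $p^\top x$ is conserved, $p^\top x(s)=0$, and the definition of $T_2$ yields
\begin{equation}\label{eqISS}
X(s+T_2)\le\tfrac12X(s)+2\int_s^{s+T_2}N\,dt .
\end{equation}

Fix $S>0$ and write $\mathcal I[f]=\int_0^Se^{\beta t}f(t)\,dt$. Both $e^{\beta T_2}$ and $e^{\beta h}$ are at most $3/2$. On each update interval of an agent with $p_il_{ii}>0$, cut off at $S$, we have
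\[
\int e^{\beta t}r_i\,dt\le\tfrac32\Delta t_i^k\int e^{\beta t}W_i(\hat x)\,dt .
\]
Therefore $\mathcal I[R]\le\frac32h\,\mathcal I[W]$ and $\mathcal I[N]\le\frac32\mathcal I[W]$. Using $X\le X(0)$ on $[0,T_2]$ and \eqref{eqISS} afterwards, we get
\[
\mathcal I[X]\le\tfrac32T_2X(0)+\tfrac34\mathcal I[X]+3T_2\,\mathcal I[N].
\]
These bounds give $\mathcal I[V]\le6T_2X(0)+18(T_2+h)\mathcal I[W]$. By the choice of $\beta$,
\[
e^{\beta S}V(S)\le X(0)+\beta\,\mathcal I[V]-\tfrac\delta2\,\mathcal I[W]\le2X(0).
\]
\end{IEEEproof}

The second lemma lets us apply Theorem \ref{thmDom} from a time at which the agents hold outdated values.

\begin{lemma}\label{lemRestart}
Under Assumption \ref{assum}, every solution of \eqref{eqIntro} satisfies
\[
|x(t+s)|\le C_\delta\,\Phi(s)\big(|x(t)|+5|\xi(t)|\big),\qquad s,t\ge0 .
\]
\end{lemma}
\begin{IEEEproof}
Let $t+u_j$ be the first update of agent $j$ after $t$. From time $t$ on, $x$ solves \eqref{eqSys} with $M=-L$, with an extra update of all agents at $t$, and with the compensating input
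\[
w_i(t+u)=\sum_jl_{ij}\,\xi_j(t)\,1_{[0,u_j)}(u).
\]
If $l_{jj}=0$, then $\xi_j=0$. Otherwise $a=\min\{s,u_j\}\le1/l_{jj}$. We have $|L|=2\diag(l_{11},\dots,l_{nn})-L$ and $\Phi_{ij}(s-u)\le e^{l_{jj}u}\Phi_{ij}(s)$. Hence
\begin{align*}
\int_0^a\big[\Phi(s-u)|L|\big]_{ij}du&=2l_{jj}\int_0^a\Phi_{ij}(s-u)\,du+\Phi_{ij}(s)-\Phi_{ij}(s-a)\\
&\le(2e-1)\Phi_{ij}(s).
\end{align*}
Since $2e-1<5$, the claim follows from \eqref{eqDom}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thmRate}]
Normalize so that $p^\top x(0)=0$ and $\osc x(0)=1$. The vector $z=|x(t)|+5|\xi(t)|$ then lies in $[0,6]^n$, and Lemma \ref{lemEnergy} gives $p^\top z\le12\delta^{-1/2}e^{-\beta t/2}$. Since $p^\top\Phi(s)z=p^\top z$, every entry of $\Phi(s)z$ is at most $p^\top z+6\tau(\Phi(s))$. Lemma \ref{lemRestart} now gives \eqref{eqRate}.
\end{IEEEproof}

For the consensus time itself, all dependence on $h$ and $p$ disappears.

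\begin{theorem}\label{thmTime}
There is an absolute constant $C_1$ such that, for every fixed weighted digraph with a spanning tree and every schedule satisfying Assumption \ref{assum}, the algorithm \eqref{eqIntro} obeys
\begin{align*}
\tau(\Psi(t))&>1/2\qquad\text{for }t<\sqrt\delta\,T/(2C_0),\\
\tau(\Psi(t))&\le1/2\qquad\text{for }t\ge C_1\,\delta^{-1}\ln(1/\delta)\,T .
\end{align*}
\end{theorem}
\begin{IEEEproof}
Suppose that $\tau(\Psi(t))\le1/2$. By \eqref{eqTau} and Theorem \ref{thmDom}, $\tau(\Phi(t))\le1-1/(2C_\delta)$. Submultiplicativity gives $T\le\lceil2C_\delta\ln2\rceil t\le2C_\delta t$, which proves the first claim.

For the second, let $p^\top x(0)=0$ and $\osc x(0)=1$. It suffices to show that $|x_i(t)|\le1/4$ for all $i$.

{\em Case 1: $p_i\le7/8$ for all $i$.} By Lemma \ref{lemT}, $h\le16T$ and we may take $T_2=4T$. Also $\tau(e^{-sL})\le2^{-\lfloor s/T\rfloor}$. Apply \eqref{eqRate} with both time arguments equal to $t/2$. For a large enough absolute constant $C_1$, its right side is at most $1/4$.

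{\em Case 2: $p_o>7/8$ for some agent $o$.} At all times,
\[
|x_o|=\Big|\sum_jp_j(x_o-x_j)\Big|\le1/8 .
\]
Let $L'$ be obtained from $L$ by deleting row and column $o$. The other agents obey \eqref{eqSys} with $M=-L'$ and $w_i=a_{io}\hat x_o$. By \eqref{eqStep} and induction over the update times, their response to this input from the zero state has modulus at most $1/8$. By Theorem \ref{thmDom}, their free response has modulus at most $C_\delta e^{-tL'}\one$. Now
\[
(e^{-TL'}\one)_i\le1-\Phi_{io}(T)\le1-(p_o-\tfrac12)\le\tfrac58 .
\]
The free response is thus at most $C_\delta(5/8)^{\lfloor t/T\rfloor}$, which is at most $1/8$ when $C_1$ is large enough.
\end{IEEEproof}

\subsection{Switching Topologies}

Finally, consider
\begin{equation}\label{eqSw}
\dot x(t)=B(t)\hat x(t)+w(t),
\end{equation}
where $B(t)=[b_{ij}(t)]$ is measurable and locally bounded. Example \ref{exSw} below shows that \eqref{eqSw} need not be dominated by its own continuous-time counterpart. In two situations it is dominated by a time-invariant system.

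\begin{corollary}\label{corMaj}
Let $M$ be a constant matrix with $|b_{ij}(t)|\le m_{ij}$ for $i\ne j$ and $b_{ii}(t)\le m_{ii}$. Suppose that $-b_{ii}(t)\Delta t_i^k\le1-\delta$ on each interval $[t_i^k,t_i^{k+1})$. Then every solution of \eqref{eqSw} satisfies \eqref{eqDom}.
\end{corollary}
\begin{IEEEproof}
Assumption \ref{assum} holds for $M$, and $0\le1+\int_{t_i^k}^tb_{ii}\,ds\le1+m_{ii}(t-t_i^k)$ on each update interval. Compare \eqref{eqStep} with the corresponding formula for \eqref{eqSw}. By induction over the update times, $|x|$ is at most the solution of \eqref{eqSys} with data $|x(0)|$ and $|w|$. Theorem \ref{thmDom} applies to that solution.
\end{IEEEproof}

By the mean value formula, Corollary \ref{corMaj} also bounds the difference of two solutions of a nonlinear network $\dot x=f(\hat x)$ under a common schedule, if $f$ is continuously differentiable and its Jacobian satisfies the same inequalities everywhere.

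\begin{corollary}\label{corRand}
Let the schedule and $x(0)$ be deterministic, and let $w=0$. Suppose that on $[t_i^k,t_i^{k+1})$ the $i$th row of $B(t)$ is a bounded random vector with nonnegative off-diagonal entries, with $-b_{ii}\Delta t_i^k\le1-\delta$, and with mean equal to the $i$th row of $M$. If these vectors are independent over all pairs $(i,k)$, then
\[
\E|x(t)|\le C_\delta\,e^{tM}|x(0)| .
\]
\end{corollary}
\begin{IEEEproof}
The transition matrix is nonnegative, so we may assume $x(0)\ge0$. By induction over the update times, $\hat x(t)$ depends only on rows whose intervals have ended by time $t$. It is therefore independent of $B(t)$. Consequently $\E x$ solves \eqref{eqSys} with $w=0$, and Theorem \ref{thmDom} applies.
\end{IEEEproof}

For a leader-follower network, Corollary \ref{corRand} bounds the mean tracking error of each agent in terms of the continuous algorithm on the expected graph. Unlike the qualitative result in \cite[Theorem 5]{LLJC}, it does not allow the update intervals to depend on the weights drawn.

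\section{Examples}\label{secEx}

The following examples can be computed in closed form. They show why the restrictions above are present.

\begin{example}[dependence on $\delta$]
Take the directed ring $L=I-P$, where $P$ is the cyclic shift, and let all agents update with period $\theta=1-\delta$. Then $\Psi(k\theta)=(\delta I+\theta P)^k$. For $k<n$, its rows are shifts of a binomial law with mean $k\theta$ and variance $k\theta\delta$. As $n\to\infty$, the corresponding entries of $e^{-k\theta L}$ tend to the Poisson probabilities with mean $k\theta$. By the local limit theorem, the ratio at the index $\lfloor k\theta\rfloor$ tends to $\delta^{-1/2}$ as $k\to\infty$. So the best constant in Theorem \ref{thmDom} lies between $\delta^{-1/2}$ and $C_0\delta^{-1/2}$, and no constant works for $\delta=0$.

On the same ring, Parseval's identity gives $\tau(e^{-tL})^2\le\sum_{j=1}^{n-1}e^{-4t\sin^2(\pi j/n)}$, so that $T\le n^2/4$. The matrix $\delta I+\theta P$ has an eigenvalue of squared modulus $1-4\delta\theta\sin^2(\pi/n)$. Hence $\tau(\Psi(t))^2\ge1-4\pi^2\delta t/n^2$ at update times, and $\tau(\Psi(t))>1/2$ at all update times $t\le T/(15\delta)$. The upper bound in Theorem \ref{thmTime} is therefore optimal in order, apart from the factor $\ln(1/\delta)$.
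\end{example}

\begin{example}[the term $h$]
Let $n=2$, $a_{12}=\epsilon$, $a_{21}=1$ and $x(0)=(0,1)^\top$. Let the two agents update with periods $1/(2\epsilon)$ and $1/2$, respectively. Then $T<1$ and $p^\top x(0)=\epsilon/(1+\epsilon)$. Until time $1/(2\epsilon)$ we have $\hat x_1=0$, so $x_2$ decays exponentially to $0$. At that time its distance from the consensus value is still of order $\epsilon$. Thus $h$ cannot be dropped from \eqref{eqRate} when one agent carries almost all the weight of $p$.
\end{example}

\begin{example}[switching]\label{exSw}
Let agent $3$ be a leader with state $0$, and let three agents update with period $1/2$. The topology is periodic. For an integer time $\ell$, the only nonzero weight is $a_{21}=1$. Then, for a time $1/2$, the nonzero weights are $a_{12}=a_{23}=1$. As $\ell\to\infty$, the sampled and continuous period maps of $(x_1,x_2)$ tend respectively to
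\[
\begin{bmatrix}1&0\\1/2&0\end{bmatrix}\qquad\text{and}\qquad e^{-1/2}\begin{bmatrix}3/2&0\\1&0\end{bmatrix}.
\]
Their spectral radii are $1$ and $\frac32e^{-1/2}<1$. For large fixed $\ell$, the sampled system therefore decays at a strictly smaller exponential rate. No constant multiple of the continuous transition matrix dominates it for all time.
\end{example}

\section{Conclusion}\label{secCon}

We have measured the cost of replacing continuous communication by asynchronous structure-based triggering on a fixed network. With margin $\delta$, every entry of the transition matrix grows by at most a factor of order $\delta^{-1/2}$, and this order is optimal. On a digraph with a spanning tree, the consensus time changes by factors that depend only on $\delta$. Neither statement depends on the size of the network, on its weights or on how the update times interleave. We have not determined the best absolute constant in Theorem \ref{thmDom}, nor whether the factors $\ln(1/\delta)$ and $\sqrt\delta$ in Theorem \ref{thmTime} can be removed.

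\section*{Appendix: Analysis of sample-and-hold cascades}

This appendix proves the estimate along a single path that was used in Theorem \ref{thmDom}. It does not involve the graph.

\subsection{Preliminaries}

Kernels act on functions by $(Kf)(t)=\int K(t,s)f(s)\,ds$, and similarly on measures.

\begin{definition}\label{defHold}
Let $d>0$, and let $\{t_k\}_{k\in\mathbb Z}$ be increasing and unbounded in both directions, with $\theta_k=d(t_{k+1}-t_k)\le1-\delta$. Put $I_k=[t_k,t_{k+1})$. The {\em hold kernel} with rate $d$ on this grid is
\[
K(t,s)=d\prod_{l<j<k}(1-\theta_j)\qquad\text{for }t\in I_k,\ s\in I_l,\ l<k,
\]
and $K(t,s)=0$ otherwise. A {\em cascade} is a product $q=K_1\cdots K_r$ of hold kernels with arbitrary rates $d_1,\dots,d_r$, each on its own grid.
\end{definition}

The function $Kf$ takes a constant value $v_k$ on $I_k$, and
\begin{equation}\label{eqRec}
v_{k+1}=(1-\theta_k)v_k+d\int_{I_k}f .
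\end{equation}
Since $\sum_{l<j<k}\theta_j\ge d(t-s)-2$, we have
\begin{equation}\label{eqK}
K(t,s)=0\ \text{ for }t\le s,\qquad K(t,s)\le d\min\{1,e^{2-d(t-s)}\}.
\end{equation}
Telescoping sums show that $\int K(t,s)\,ds=\int K(t,s)\,dt=1$. Cascades inherit this double stochasticity. A random variable with density $u\mapsto q(s+u,s)$ is called a {\em forward passage time} from $s$. One with density $u\mapsto q(t,t-u)$ is called a {\em backward passage time} from $t$.

Away from grid points, $K(-s,-t)$ is the hold kernel on the reflected grid. Thus a backward passage time is a forward passage time of another cascade, with the same rates in reverse order. In the proofs we take $t$ and $s$ outside all the grids. This is enough for the pointwise bounds below, because $q$ is constant on products of half-open grid intervals and the bounds are continuous for $t>s$.

With a cascade we associate the sum $G$ of independent exponential variables with rates $d_1,\dots,d_r$. Let $g$ be its density, $F$ its distribution function, $\bar F=1-F$, and $\sigma^2=\sum_kd_k^{-2}$ its variance. We also call $\sigma^2$ the variance of the cascade. For an empty cascade, $G$ and the passage times are $0$.

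Convolutions of log-concave densities are log-concave, and so are their distribution and survival functions \cite{SW}. Hence, on $(0,\infty)$, the function $\lambda_-=g/F$ is nonincreasing and $\lambda_+=g/\bar F$ is nondecreasing. Moreover, for $u>0$ and all real $z$,
\begin{equation}\label{eqTangent}
F(u+z)\le F(u)e^{\lambda_-(u)z},\qquad\bar F(u-z)\le\bar F(u)e^{\lambda_+(u)z}.
\end{equation}

\begin{lemma}\label{lemHazard}
For $u>0$, the number $\lambda=g(u)/\min\{F(u),\bar F(u)\}$ satisfies $\lambda\sigma\ge1/4$.
\end{lemma}
\begin{IEEEproof}
By the monotonicity of $\lambda_\pm$, it suffices to treat the median $u$. Put $z=\ln(3/2)/\lambda$. By \eqref{eqTangent}, the events $\{G>u+z\}$ and $\{G\le u-z\}$ each have probability at least $1/4$. Hence $\sigma^2\ge z^2/2$, and $\ln(3/2)/\sqrt2>1/4$.
\end{IEEEproof}

\subsection{Domination of a cascade}

\begin{theorem}\label{thmCascade}
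Every nonempty cascade satisfies $q(t,s)\le C_\delta\,g(t-s)$ for all $t$ and $s$.
\end{theorem}

We first compare the tails, with no loss in the exponent. We then bound the height of $q$. Finally, we use the height bound on a short part of the cascade to pass from tails to densities.

\begin{lemma}\label{lemTail}
Let $H$ be a forward or backward passage time of a cascade. Then
\[
\Prb\{H\le u\}\le eF(u),\qquad\Prb\{H>u\}\le e\bar F(u)\qquad\text{for all }u.
\]
Consequently $\E\varphi(H)\le e\E\varphi(G)$ for every nonnegative monotone function $\varphi$.
\end{lemma}
\begin{IEEEproof}
By reflection it suffices to treat a forward passage time from $s$. We may assume that the cascade is nonempty and $u>0$.

Consider one hold kernel $K$. For a function $U$ of at most linear growth, let $JU$ be the piecewise linear function with the grid values
\[
JU(t_k)=\sum_{l<k}\theta_l\prod_{l<j<k}(1-\theta_j)\,U(t_l).
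\]
The operator $J$ is linear and order preserving, $J1=1$, and $JU$ has at most linear growth. For $t\in[t_k,t_{k+1}]$ and $\phi=d(t-t_k)$,
\begin{equation}\label{eqJ}
JU(t)=(1-\phi)JU(t_k)+\phi\,U(t_k).
\end{equation}
We need two properties of $J$.

(a) Let $U(t)=\nu((-\infty,t))$, where $\nu$ is a probability measure with support bounded below. Then $JU$ is the distribution function of the density $K\nu$. Indeed, by \eqref{eqJ} the slope of $JU$ on $I_k$ is $v_k=d(U(t_k)-JU(t_k))$, and $v_{k+1}=(1-\theta_k)v_k+d\,\nu(I_k)$. This is the recursion \eqref{eqRec}, and both $JU$ and $K\nu$ vanish far to the left.

(b) Let $U$ be convex and Lipschitz, and let $Y(t)=\int_0^\infty de^{-dv}U(t-v)\,dv$. Then $JU\le Y$. Indeed, $Y$ is convex and Lipschitz with $Y'=d(U-Y)$, so its tangent at $t_k$ gives
\[
Y(t)\ge(1-\phi)Y(t_k)+\phi\,U(t_k).
\]
With \eqref{eqJ}, this yields $(JU-Y)(t)\le(1-\phi)(JU-Y)(t_k)$. Iterate this inequality backwards. The products of the factors $1-\theta_j$ decay exponentially in the elapsed time, while $JU-Y$ grows at most linearly. This proves (b).

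By (a), $\Prb\{H\le u\}=(J_1\cdots J_r1_{(s,\infty)})(s+u)$. By repeated use of (b),
\[
(J_1\cdots J_rU)(t)\le\E U(t-G)
\]
for every convex Lipschitz $U$. Take $\lambda=\lambda_-(u)$ and $U(t)=(1+\lambda(t-s))^+\ge1_{(s,\infty)}(t)$. Then \eqref{eqTangent} gives
\[
\Prb\{H\le u\}\le\E\big(1+\lambda(u-G)\big)^+=\lambda\int_{-\infty}^{1/\lambda}F(u+z)\,dz\le eF(u).
\]
Next take $\lambda=\lambda_+(u)$ and $U(t)=(1-\lambda(t-s))^+\ge1_{(-\infty,s]}(t)$. Since $J_k1=1$, the same argument gives
\[
\Prb\{H>u\}\le\E\big(1+\lambda(G-u)\big)^+=\lambda\int_{-\infty}^{1/\lambda}\bar F(u-z)\,dz\le e\bar F(u).
\]
The last claim follows by integrating over the level sets of $\varphi$.
\end{IEEEproof}

\begin{lemma}\label{lemNash}
Every nonempty cascade satisfies $q(t,s)\le3/(\sqrt\delta\,\sigma)$.
\end{lemma}
\begin{IEEEproof}
In this proof the norms are those of $L^1$, $L^2$ and $L^\infty$ on $\mathbb R$. Let $f$ be a bounded probability density with support bounded below, and let $v=Kf$ for a hold kernel with rate $d$. Define
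\[
\psi(t)=\big(1-d(t-t_k)\big)v_k+d\int_{t_k}^tf,\qquad t\in I_k .
\]
By \eqref{eqRec}, $\psi$ is continuous. It satisfies $\psi\ge0$, $\psi(t_k)=v_k$, $\int\psi\le2$ and $f=v+\psi'/d$. Being integrable and Lipschitz, it vanishes at $\pm\infty$. Hence
\[
2\int v\psi'=\sum_k2v_k(v_{k+1}-v_k)=-\sum_k(v_{k+1}-v_k)^2\ge-\frac{1-\delta}{d}\|\psi'\|_2^2 ,
\]
and so
\begin{equation}\label{eqLoss}
\|f\|_2^2\ge\|v\|_2^2+\delta d^{-2}\|\psi'\|_2^2 .
\end{equation}
Furthermore,
\[
2\|\psi\|_\infty^{3/2}\le\int|(\psi^{3/2})'|\le\tfrac32\|\psi\|_1^{1/2}\|\psi'\|_2 ,
\]
which implies $\|\psi\|_\infty^3\le2\|\psi'\|_2^2$.

Put $a=\|f\|_2^2$ and $b=\|v\|_2^2$. Since $v$ is a probability density, $b\le\|v\|_\infty\le\min\{\|\psi\|_\infty,d\}$. Thus \eqref{eqLoss} gives $a\ge b(1+\eta)$ with $\eta=\delta b^2/(2d^2)\le1/2$. For such $\eta$ we have $1-(1+\eta)^{-2}\ge\eta$, and therefore
\[
b^{-2}\ge a^{-2}+\delta/(2d^2).
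\]
Start from $f=K_r(\cdot,s)$, for which $\|f\|_2^2\le d_r$, and apply $K_{r-1},\dots,K_1$ in turn. We obtain
\[
\|q(\cdot,s)\|_2^2\le\sqrt{2/\delta}\,\big/\sigma .
\]
By reflection, the same bound holds for $q(t,\cdot)$.

If $d_k^{-2}\ge\sigma^2/3$ for some $k$, then \eqref{eqK} and double stochasticity give $q\le d_k\le\sqrt3/\sigma$. Otherwise we can write $q=q_1q_2$, where each factor has variance at least $\sigma^2/3$. Then
\[
q(t,s)\le\|q_1(t,\cdot)\|_2\,\|q_2(\cdot,s)\|_2\le\sqrt{6/\delta}\,\big/\sigma .
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thmCascade}]
We may assume $u=t-s>0$. Say that $u$ is {\em early} if $F(u)\le1/2$, and {\em late} otherwise. Let $\lambda$ be as in Lemma \ref{lemHazard}. Thus $g(u)=\lambda F(u)$ if $u$ is early, and $g(u)=\lambda\bar F(u)$ if $u$ is late. Put $\ell=1/(8\lambda)$, so that $\sigma^2\ge4\ell^2$.

{\em Case 1: $1/d_k\ge\ell$ for some $k$.} Then $d_k\le8\lambda$. Write $q=q_1K_kq_2$, where $q_1$ or $q_2$ may be empty. Let $H_1$ be a backward passage time of $q_1$ from $t$, and $H_2$ an independent forward passage time of $q_2$ from $s$. Let $G_1$ and $G_2$ be the associated exponential sums, also independent. We have
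\[
q(t,s)=\E K_k(t-H_1,s+H_2).
\]
If $u$ is early, \eqref{eqK} and two applications of Lemma \ref{lemTail} give
\begin{align*}
q(t,s)&\le d_k\Prb\{H_1+H_2\le u\}\le e^2d_k\Prb\{G_1+G_2\le u\}\\
&=e^2\big(d_kF(u)+g(u)\big)\le9e^2g(u).
\end{align*}
The equality holds because $F$ is the convolution of the distribution function of $G_1+G_2$ with the exponential density of rate $d_k$.

If $u$ is late, let $Z$ be an independent exponential variable with rate $d_k$. By \eqref{eqK}, $K_k(t',s')\le e^2d_k\Prb\{Z>t'-s'\}$. Two applications of Lemma \ref{lemTail} give
\[
q(t,s)\le e^2d_k\Prb\{H_1+Z+H_2>u\}\le e^4d_k\bar F(u)\le8e^4g(u).
\]
Both constants are smaller than $C_\delta$.

{\em Case 2: $1/d_k<\ell$ for all $k$.} Since $\sigma^2\ge4\ell^2$, we can write $q=q_1q_2q_3$, where $q_1$ and $q_2$ have variances in $[\ell^2,2\ell^2]$ and $q_3$ may be empty. Let $G_1,G_2,G_3$ be the associated independent exponential sums. Put $\mu_j=\E G_j$ and $\mu=\mu_1+\mu_2$.

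We first bound $q_1q_2$. For $|y|\le1/2$ we have $e^{-y}/(1-y)\le e^{y^2}$. Since $4\lambda=1/(2\ell)$, it follows that $\E e^{\pm4\lambda(G_j-\mu_j)}\le e^{1/2}$ for $j=1,2$. By Markov's inequality and Lemma \ref{lemTail}, every passage time $H_j$ of $q_j$ satisfies
\begin{equation}\label{eqChernoff}
\Prb\{\pm(H_j-\mu_j)\ge z/2\}\le e^{3/2}e^{-2\lambda z},\qquad z\ge0,\quad j=1,2 .
\end{equation}
By Lemma \ref{lemNash}, both $q_1$ and $q_2$ are at most $24\lambda/\sqrt\delta$.

In the integral $(q_1q_2)(t,s')=\int q_1(t,v)q_2(v,s')\,dv$, the two deviations $t-v-\mu_1$ and $v-s'-\mu_2$ add up to $t-s'-\mu$. At least one of them has the sign of this sum and at least half its modulus. Bound the integral of the corresponding factor by \eqref{eqChernoff}, and the other factor by its supremum. This gives
\begin{equation}\label{eqShort}
(q_1q_2)(t,s')\le A\lambda\,e^{-2\lambda|t-s'-\mu|},\qquad A=48e^{3/2}\delta^{-1/2}.
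\end{equation}
Let $H$ be a forward passage time of $q_3$ from $s$. By \eqref{eqShort},
\begin{equation}\label{eqLast}
q(t,s)=\E(q_1q_2)(t,s+H)\le A\lambda\,\E e^{-2\lambda|u-\mu-H|}.
\end{equation}
Chebyshev's inequality gives $\Prb\{|G_1+G_2-\mu|<4\ell\}\ge3/4$, and we have $4\ell\lambda=1/2$.

Suppose that $u$ is early. For $z\ge0$, Lemma \ref{lemTail}, independence and \eqref{eqTangent} give
\begin{align*}
\Prb\{H\le u-\mu+z\}&\le e\Prb\{G_3\le u-\mu+z\}\\
&\le\tfrac43e\,F(u+z+4\ell)\le\tfrac43e^{3/2}F(u)e^{\lambda z}.
\end{align*}
Consequently,
\[
\E e^{-2\lambda|u-\mu-H|}\le\int_0^\infty2\lambda e^{-2\lambda z}\Prb\{H\le u-\mu+z\}\,dz\le\tfrac83e^{3/2}F(u).
\]

If $u$ is late, the same steps give
\[
\Prb\{H\ge u-\mu-z\}\le\tfrac43e\,\bar F(u-z-4\ell)\le\tfrac43e^{3/2}\bar F(u)e^{\lambda z},
\]
and hence $\E e^{-2\lambda|u-\mu-H|}\le\frac83e^{3/2}\bar F(u)$.

In both situations \eqref{eqLast} becomes
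\[
q(t,s)\le\tfrac83e^{3/2}A\,g(u)=128e^3\delta^{-1/2}g(u)=C_\delta\,g(u).
\]
\end{IEEEproof}

\end{document}
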